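# Factorial Convergence of Neural Network Approximations to the MMSE

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum mean-square error (MMSE) can be estimated by the smallest squared loss of a two-layer neural network with k neurons. We determine how fast the approximation error of this method vanishes when a bounded variable is observed in Gaussian noise. For estimating the variable itself with tanh neurons, the worst-case error is exp(−Θ(k log k)), with no restriction on the weights. The same rate holds for inferring a binary attribute with softplus neurons and a tanh output. Earlier guarantees for two-layer networks were at best geometric, because the conditional expectation has complex poles. We cancel these poles with real neurons by Möbius inversion. We also show that the activation function matters: for some binary attributes, tanh networks with bounded slopes and polynomially bounded output weights converge at most geometrically.**

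## I. Introduction

Diaz, Kairouz, Liao and Sankar [1] proposed to estimate the MMSE by the minimum empirical loss of a two-layer tanh network, with the aim of auditing information leakage. Using Barron's theorem [2], they bounded the error caused by having only $k$ neurons by $O(k^{-1/2})$. In their basic example, a binary input with additive Gaussian noise, the conditional expectation is exactly one tanh neuron [1, Prop. 2]. We ask whether this is a coincidence, or whether such neurons are unusually efficient for every bounded input to the Gaussian channel.

Several approximation results apply to this problem. The journal version [3] of [1] treats networks with a tanh output, again at rate $k^{-1/2}$, and [4] treats linear models. Polynomial rates for shallow ReLU approximations of Gaussian-smoothed scores appear in [5]. For a class of bounded inputs, polynomial estimators converge faster than any power of their degree [6]. The fastest guarantees we know for two-layer networks are those for general analytic functions, which are geometric on compact intervals [7]; see also [8], [9]. These arguments emulate polynomials, so they are limited by the nearest complex singularity. The conditional mean of a nonconstant bounded input always has such singularities.

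In this work, we show that the worst-case error lies between $k^{-(3+o(1))k}$ and $k^{-(1-o(1))k}$. Thus, the width needed for error $\epsilon$ is of order

$$\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

The key fact is that the conditional mean of every bounded input is an explicit infinite tanh network, indexed by the zeros of a Laplace transform and by the odd square-free integers. Ma, Wu and Yang [10] found the same order for the number of atoms needed to approximate a Gaussian mixture. Their result does not give ours, since the conditional mean of a finite mixture is a ratio of exponential sums and generally not a finite two-layer network.

Some of our ingredients have a history. The poles of sigmoidal neurons and their relation to rational functions are used in [11]–[13], and zeros of the moment generating function enter the study of the MMSE in [14]. Möbius inversion of series over harmonics is classical [15]. Our converse combines Warren's counting method [16] with the observation of Bartlett and Williamson [17] that sigmoidal networks are algebraic on a lattice.

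Section II fixes the setting and collects some classical tools. Section III develops the cancellation of poles. Sections IV and V prove the upper and lower bounds. Section VI examines the role of the activation function, and Section VII concludes.

## II. Problem Setting and Preliminaries

### A. Gaussian Post-Processing

Suppose that a variable in $[-r,r]$ is released with Gaussian noise of variance $\sigma^2$. After rescaling, we may take

$$Y=T+Z,\qquad |T|\le\rho:=r/\sigma,$$

where $Z\sim\mathcal N(0,1)$ is independent of $(S,T)$ and $S$ is the variable to be estimated. We write $\eta(x)=\mathbb E[S|Y=x]$ and consider two problems.

In *denoising*, $S=T$, and Bayes' rule gives

$$\eta=\frac{M'}{M},\qquad M(z):=\mathbb E\big[e^{zT-T^2/2}\big]. \tag{1}$$

In *attribute inference*, $S\in\{\pm1\}$. We assume that both values occur, as the other case is trivial. Then

$$\eta=\tanh\theta,\qquad \theta:=\frac12\log\frac{M_+}{M_-},\qquad M_\pm(z):=\mathbb E\big[\mathbb 1_{S=\pm1}e^{zT-T^2/2}\big]. \tag{2}$$

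### B. Networks and Their Approximation Error

As in [1], let $\mathcal H_k$ consist of the functions

$$h(x)=c_0+\sum_{j=1}^k c_j\tanh(a_jx+b_j) \tag{3}$$

with arbitrary real parameters. We call the $a_j$ *slopes* and the $c_j$ *output weights*.

A *softplus network* of size $k$ has the form (3) with $\mathrm{sp}(x)=\log(1+e^x)$ in place of tanh. Let $\mathcal H_k^*$ consist of the functions $\tanh\circ g$ with $g$ such a network. The tanh output is taken from [3]. Since $2\,\mathrm{sp}'(x)=1+\tanh(x/2)$, the derivative of a softplus network of size $k$ lies in $\mathcal H_k$. Since also $x=\mathrm{sp}(x)-\mathrm{sp}(-x)$, every primitive of a function in $\mathcal H_k$ is a softplus network of size $k+2$.

For any predictor $h$,

$$\mathbb E[(S-h(Y))^2]-\mathrm{mmse}(S|Y)=\mathbb E[(\eta(Y)-h(Y))^2].$$

The worst-case approximation errors for denoising and attribute inference are therefore

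$$\Delta_k:=\sup_{P_T}\inf_{h\in\mathcal H_k}\mathbb E[(\eta(Y)-h(Y))^2],\qquad \Delta_k^*:=\sup_{P_{S,T}}\inf_{h\in\mathcal H^*_k}\mathbb E[(\eta(Y)-h(Y))^2],$$

where the suprema are over all distributions with $|T|\le\rho$. Asymptotic statements are for fixed $\rho>0$. The letter $C$ denotes a constant that may change from line to line.

### C. Classical Tools

We use four published results.

**(F1) Obrechkoff's inequality** [18], [19]. Let $0<\alpha<\pi/2$. A nonzero polynomial of degree at most $q$ with nonnegative coefficients has at most $2\alpha q/\pi$ nonzero roots with $|\arg z|\le\alpha$, counted with multiplicity.

**(F2) Landau's lemma** [20, §3.9]. Let $f$ be holomorphic on $|z-z_0|\le R$, with $f(z_0)\neq0$ and $|f|\le e^A|f(z_0)|$ there, where $A>1$. Then, with $C$ universal and $p$ running over the zeros of $f$,

$$\Big|\frac{f'(z)}{f(z)}-\sum_{|p-z_0|\le R/2}\frac1{z-p}\Big|\le\frac{CA}{R},\qquad |z-z_0|\le R/4 .$$

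**(F3) Minimum modulus theorem** [21, Ch. I, Thm. 11]. Given $R,r_0>0$, there is $C$ with the following property. Every entire $f$ with $f(0)=1$ satisfies $\log|f|\ge-C\log\max_{|z|\le2eR}|f(z)|$ on $|z|\le R$, outside disks whose radii sum to less than $r_0/2$.

**(F4) Warren's bound** [16], [22]. Any $q$ real polynomials of degree at most $D$ in $p\le q$ variables realize at most $(8eDq/p)^p$ sign vectors in $\{-1,0,1\}^q$.

We also need two elementary estimates. If $|t_i-t_j|\ge|i-j|/(2m)$ for $1\le i,j\le m$, then

$$\sum_{j}\prod_{i\ne j}\frac1{|t_j-t_i|}\le\sum_j\frac{(2m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m. \tag{4}$$

For a compact interval $I$ and $R>0$, expansion in Legendre polynomials gives a constant $\Gamma=\Gamma(I,R)\ge2$ such that

$$\max_{|z|\le R}|P(z)|\le\Gamma^m\|P\|_{L^2(I)}\quad\text{whenever }\deg P<m. \tag{5}$$

We write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$.

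## III. Cancelling Poles with Real Neurons

In this section, $M(z)=\int e^{zt}\,\mathrm d\nu(t)$, where $\nu$ is any nonzero finite positive measure on $[-\rho,\rho]$. This covers the transforms in (1) and (2). The zeros of $M$ are non-real and come in conjugate pairs. We first show that few of them lie near the real axis.

**Lemma 1.** *The zeros of $M$ in the upper half-plane, repeated according to multiplicity, can be listed as $u_j+\mathrm iv_j$ with*

$$v_j\ge\frac{\pi j}{2\rho},\qquad j=1,2,\dots \tag{6}$$

*Proof.* Round $\nu$ to the grid $(\rho/q)\mathbb Z\cap[-\rho,\rho]$. The resulting transform is $M_q(z)=e^{-\rho z}P_q(e^{\rho z/q})$, where $P_q$ has nonnegative coefficients and degree at most $2q$. For fixed $v>0$ and large $q$, (F1) with $\alpha=\rho v/q$ shows that $M_q$ has at most $4\rho v/\pi$ zeros with $|\mathrm{Im}\,z|\le v$.

Since $M_q\to M$ locally uniformly, Hurwitz's theorem gives the same bound for $M$ in the open strip. Taking slightly wider strips gives it in the closed strip. By symmetry, at most $2\rho v/\pi$ zeros have $0<\mathrm{Im}\,z\le v$. Ordering the zeros by height yields (6). □

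For $u\in\mathbb R$ and $v>0$, define a pair of poles and a neuron by

$$\phi_{u,v}(z):=\frac1{z-u-\mathrm iv}+\frac1{z-u+\mathrm iv},\qquad \tau_{u,v}(z):=\frac{\pi}{2v}\tanh\frac{\pi(z-u)}{2v}.$$

The partial fraction expansion of tanh states that

$$\tau_{u,v}=\sum_{l\text{ odd}}\phi_{u,lv}, \tag{7}$$

where such sums are over positive integers. A neuron can thus supply any desired pair of poles, but it brings unwanted poles at all odd multiples of their height. The Möbius function $\mu$ removes these, since $\sum_{d|q}\mu(d)=\mathbb 1_{q=1}$.

**Proposition 1.** *In the denoising problem, for every $x\in\mathbb R$,*

$$\eta(x)=\eta(0)+\sum_j\sum_{d\text{ odd}}\mu(d)\big[\tau_{u_j,dv_j}(x)-\tau_{u_j,dv_j}(0)\big], \tag{8}$$

*and the series converges absolutely.*

*Proof.* As $M$ has exponential type, Hadamard's factorization gives

$$\eta(x)-\eta(0)=\sum_j[\phi_{u_j,v_j}(x)-\phi_{u_j,v_j}(0)].$$

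The bound $|\phi_{u,ldv}(x)|\le2|x-u|/(ldv)^2$ justifies Möbius inversion of (7), so $\phi_{u,v}=\sum_{d\text{ odd}}\mu(d)\tau_{u,dv}$ on $\mathbb R$. Finally, by (6), the bracket in (8) is at most $\rho^2|x|/(dj)^2$ in absolute value. □

If $T$ is uniform on $\{\pm\rho\}$, the zeros are the odd multiples of $\mathrm i\pi/(2\rho)$. Then (8) collapses to the single neuron $\rho\tanh(\rho x)$, which recovers the example in [1].

In general, the terms of (8) decay only polynomially. However, a suitable finite part of the series leaves a remainder that is analytic in a wide strip.

**Lemma 2.** *Let $J\ge1$ be an integer, $K=\lfloor J(1+\log J)\rfloor$ and $H=\pi J/(4\rho)$. There is $f\in\mathcal H_K$ such that $M'/M-f$ is holomorphic on $|\mathrm{Im}\,z|\le H$ and satisfies there*

$$|M'/M-f|\le C\rho(1+\log J)^2,$$

*with $C$ universal. The parameters of $f$ satisfy $\sum|a_j|=\sum|c_j|\le\rho(1+\log J)^2$.*

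*Proof.* Take

$$f:=\sum_{(j,d):\ d\text{ odd},\ dv_j\le2H}\mu(d)\,\tau_{u_j,dv_j}.$$

By (6), each pair in this sum has $dj\le J$ and slope $\pi/(2dv_j)\le\rho/(dj)$. This proves the claims on the size and the parameters.

Let $\Phi:=\sum_{v_j\le2H}\phi_{u_j,v_j}$. We compare both $f$ and $M'/M$ with $\Phi$ on the strip. By (7) and the divisor identity for $\mu$,

$$f-\Phi=\sum_{(j,d)}\mu(d)\sum_{l\text{ odd}:\ ldv_j>2H}\phi_{u_j,ldv_j}. \tag{9}$$

Suppose that $|\mathrm{Im}\,z|\le H$ and $y>2H$. Put $x=\mathrm{Re}\,z-u$ and $X=|x|+H$. Then

$$|(z-u)^2+y^2|\ge x^2+\frac{y^2}4\ge x^2+\frac{H^2}2+\frac{y^2}8\ge\frac{X^2+y^2}{8}.$$

Hence $|\phi_{u,y}(z)|\le16X/(X^2+y^2)$. Comparison with an integral bounds the inner sum in (9) by $8\pi/(dv_j)\le16\rho/(dj)$. Therefore $|f-\Phi|\le16\rho(1+\log J)^2$.

Next, positivity of $\nu$ gives $|M(z_0+w)|\le e^{\rho|w|}M(z_0)$ for real $z_0$. Apply (F2) with $z_0=\mathrm{Re}\,z$, $R=4H$ and $A=4\rho H=\pi J$ to obtain

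$$\Big|\frac{M'(z)}{M(z)}-\sum_{|p-z_0|\le2H}\frac1{z-p}\Big|\le C\rho .$$

Every term of this sum occurs in $\Phi$. There are at most $2J$ other poles of $\Phi$, each at distance at least $H$ from $z$, so they contribute at most $2J/H=8\rho/\pi$.

This proves the bound away from the poles. The singularities of $M'/M-f$ in the strip are consequently removable. □

## IV. A Factorial Upper Bound

Lemma 2 spends about $J\log J$ neurons to widen the strip of analyticity by a factor of order $J$. We approximate the remainder by a standard rational interpolation argument.

**Lemma 3.** *Let $g$ be holomorphic with $|g|\le B$ on $|\mathrm{Im}\,z|<H$, and real on $\mathbb R$. For every $m\ge1$, there is $h\in\mathcal H_m$, with all slopes equal to $a=\pi/(4H)$, such that*

$$|g(x)-h(x)|\le(m+2)3^mB\,|ax|^{m+1},\qquad x\in\mathbb R.$$

*Moreover, $\sum_{j\geq 0}|c_j|\le C^mB$ with $C$ universal.*

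*Proof.* The map $\zeta=\tanh(az)$ takes the strip conformally onto the unit disk. Write $g(z)=G(\zeta)$. Put $t_j=j/(2m)$ and

$$Q(\zeta):=\prod_{j=1}^m(1-t_j\zeta),\qquad \psi_j(\zeta):=\frac{\zeta-t_j}{1-t_j\zeta}=\tanh(az-\operatorname{artanh}t_j).$$

For any real polynomial $P$ of degree at most $m$, partial fractions give $P/Q=c_0+\sum_jc_j\psi_j$. The coefficients satisfy

$$c_j=\frac{t_j^mP(1/t_j)}{(1-t_j^2)\prod_{i\ne j}(t_j-t_i)},\qquad \sum_{j=1}^m|c_j|\le\frac43(4e)^m\|P\|_1, \tag{10}$$

where the inequality follows from (4).

Let $P$ be the Taylor polynomial of $GQ$ of degree $m$, and let $h=P/Q$. Since $|GQ|\le(3/2)^mB$ on the disk, Cauchy's estimates give $\|P\|_1\le(m+1)(3/2)^mB$. The Schwarz lemma then yields

$$|GQ-P|\le(m+2)(3/2)^mB|\zeta|^{m+1}.$$

For real $x$, we have $Q(\zeta)\ge2^{-m}$ and $|\zeta|\le|ax|$, which proves the error bound. The bound on the weights follows from (10) and $h(0)=g(0)$. □

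**Theorem 1.** *Let $J,m\ge1$ be integers, $K=\lfloor J(1+\log J)\rfloor$, and*

$$E(x):=C\rho(1+\log J)^2\,m\,3^m\Big(\frac{\rho|x|}{J}\Big)^{m+1},$$

*where $C$ is a suitable universal constant. For every distribution with $|T|\le\rho$:*

*(a) in denoising, some $h\in\mathcal H_{K+m}$ satisfies $|\eta(x)-h(x)|\le E(x)$ on $\mathbb R$;*

*(b) in attribute inference, some $h\in\mathcal H^*_{2K+m+2}$ satisfies $|\eta(x)-h(x)|\le|x|E(x)$ on $\mathbb R$.*

*Consequently,*

$$\max\{\Delta_k,\Delta_k^*\}\le\exp\big(-k\log k+O(k\log\log k)\big). \tag{11}$$

*Proof.* For (a), take $f$ from Lemma 2 and apply Lemma 3 to $M'/M-f$. Here $a=\pi/(4H)=\rho/J$.

For (b), let $f_\pm$ be the networks that Lemma 2 provides for $M_\pm$. By (2), we may apply Lemma 3 to $\theta'-(f_+-f_-)/2$. This gives $h_0\in\mathcal H_{2K+m}$ with $|\theta'-h_0|\le E$. The function $g(x)=\theta(0)+\int_0^xh_0$ is a softplus network of size $2K+m+2$, and $|\theta(x)-g(x)|\le|x|E(x)$. Since tanh is 1-Lipschitz, $h=\tanh\circ g$ works.

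For (11), take $J=\lfloor k/\log^2k\rfloor$ and $m=k-2K-2=k-O(k/\log k)$. We have $(\mathbb E|Y|^q)^{1/q}\le\rho+\sqrt q$ for even $q$. In both problems, the root mean-square error is therefore at most

$$C\rho(1+\log J)^2\,m\,3^m(\rho/J)^{m+1}\big(\rho+\sqrt{2m+4}\big)^{m+2}.$$

The logarithm of this expression is $-\frac12k\log k+O(k\log\log k)$. □

The networks in (a) have moderate parameters. With the last choice of $J$ and $m$,

$$\sum_j|c_j|=e^{O(k)},\qquad \sum_j|a_j|\le\rho(1+\log J)^2+\frac{m\rho}J=O(\log^2k). \tag{12}$$

We now return to the estimator of [1]. Given $n$ independent copies of $(S,Y)$, let $L_n$ be the empirical squared loss. Let $\mathrm{mmse}_{k,n}(S|Y)$ be its infimum over $\mathcal H_k$ in denoising, and over $\mathcal H_k^*$ in attribute inference. Put $b=2\rho$ in the first case and $b=2$ in the second.

**Corollary 1.** *There are widths $k_n=(1+o(1))\log n/\log\log n$, depending only on $n$ and $\rho$, such that the following holds. For every distribution with $|T|\le\rho$, every $k\ge k_n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

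$$\mathrm{mmse}_{k,n}(S|Y)-\mathrm{mmse}(S|Y)\le b^2\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{2+4b}{\delta n}.$$

*Proof.* By (11), we can choose $k_n$ so that the class contains a function $h$, not depending on the sample, with $\mathbb E[(\eta(Y)-h(Y))^2]\le1/n$. The variable $(S-\eta(Y))(\eta(Y)-h(Y))$ has mean zero and variance at most $b^2/n$. Expanding the square gives

$$\mathbb E|L_n(h)-L_n(\eta)|\le(1+2b)/n.$$

Apply Markov's inequality to this difference and Hoeffding's inequality to $L_n(\eta)$, each with failure probability $\delta/2$. □

For comparison, the bound in [1, Thm. 1] reaches order $n^{-1/2}$ only when $k$ is of order $n$. As noted there, networks of that order of size can memorize the sample.

## V. Lower Bounds

The next theorem shows that the order $k\log k$ in (11) is optimal, however large the weights are allowed to be.

**Theorem 2.** *For every $\rho>0$,*

$$\min\{\Delta_k,\Delta_k^*\}\ge\exp\big(-(3+o(1))\,k\log k\big).$$

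*Proof.* Fix $\gamma\in(0,1)$. All estimates below are for $k$ large in terms of $\gamma$ and $\rho$. Set

$$N=\lceil(3+\gamma)k\rceil,\qquad \alpha=\rho/N,\qquad L=\lceil e^{35N/\gamma}\rceil,\qquad I=[0,\sqrt N].$$

Let $\zeta(x)=\tanh(\alpha x)$, $\zeta_*=\zeta(\sqrt N)$ and $t(x)=\zeta(x)/\zeta_*$. On $I$, we have $0\le t\le1$ and $t'\ge1/(2\sqrt N)$. Finally, put

$$\beta:=\frac{\zeta_*^N}{2N}=\exp\Big(-\big(\tfrac12+o(1)\big)N\log N\Big).$$

We construct $L^N$ distributions and show that networks of size $k$ cannot approximate all of them with mean-square error below $\beta^{2+2\gamma}$.

*Step 1: the distributions.* For $w\in\{1,\dots,L\}^N$, define

$$G_w(t):=\frac1L\sum_{l=1}^{N}w_lt^{l-1},\qquad P_w(\zeta):=\beta\int_0^\zeta G_w(s/\zeta_*)\,\mathrm ds=\sum_{l=1}^Np_l\zeta^l.$$

Then $\|P_w\|_1\le1/2$. On $I$, we have $0\le G_w(t)\le N$ and $0\le P_w(\zeta)\le N\beta$.

For $\xi\in\{\pm1\}^N$, let $T_\xi=\alpha\sum_i\xi_i$ and $q_w(\xi)=\sum_lp_l\,\xi_1\cdots\xi_l$. Then $|T_\xi|\le\rho$, $|q_w|\le1/2$, and

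$$2^{-N}\sum_\xi\big(1\pm q_w(\xi)\big)e^{xT_\xi}=\cosh^N(\alpha x)\,\big(1\pm P_w(\zeta(x))\big). \tag{13}$$

In both problems we take $T=T_\xi$ for a random $\xi$.

- For denoising, draw $\xi$ with probability proportional to $(1+q_w(\xi))e^{T_\xi^2/2}$. Put $F_w=\eta$ and $F_0=\rho\zeta$.
- For attribute inference, draw $\xi$ with probability proportional to $e^{T_\xi^2/2}$, and draw $S$ with $\mathbb E[S|\xi]=q_w(\xi)$. Then $\eta=P_w(\zeta)$. Put $F_w=\theta'$ and $F_0=0$.

Define

$$\Lambda[f]:=\frac{f-F_0}{\alpha\beta(1-\zeta^2)}.$$

By (13), $\Lambda[F_w]$ equals $G_w(t)/(1+P_w(\zeta))$ in the first case and $G_w(t)/(1-P_w(\zeta)^2)$ in the second. In both cases,

$$|\Lambda[F_w]-G_w(t)|\le N^2\beta\quad\text{on }I. \tag{14}$$

*Step 2: pointwise approximation.* Suppose that the worst-case error in one of the two problems is less than $\epsilon^2$, where $\epsilon=\beta^{1+\gamma}$. We claim that for each $w$ there is $h_w\in\mathcal H_k$ such that

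$$|h_w-F_w|\le\epsilon e^{3N} \tag{15}$$

on $I$, outside a set of Lebesgue measure at most $1/(2\sqrt N)$.

The density of $Y$ is at least $e^{-N}$ on $I$. By Markov's inequality, a predictor with mean-square error at most $\epsilon^2$ is within $\epsilon e^N$ of $\eta$ outside a subset of $I$ of measure at most $e^{-N}$. This proves the claim for denoising.

For attribute inference, write the predictor as $\tanh\circ g$. Since $|\eta|\le N\beta$ on $I$, we have $|\theta-g|\le2\epsilon e^N$ outside the same subset.

Now multiply $\theta'-g'$ by the positive function $M_+M_-\prod_j(1+e^{a_jx+b_j})$. The result is a linear combination of at most $(2N+1)2^k$ real exponentials. By Rolle's theorem, it vanishes identically or has fewer than $(2N+1)2^k$ real zeros. Thus, $\theta-g$ has at most that many monotone pieces, and

$$\int_{\{|\theta-g|\le2\epsilon e^N\}}|\theta'-g'|\,\mathrm dx\le4\epsilon e^N(2N+1)2^k\le\epsilon e^{2N}.$$

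Markov's inequality gives (15) for $h_w=g'\in\mathcal H_k$, outside a further set of measure at most $e^{-N}$. This proves the claim.

*Step 3: a common grid.* Consider the nodes $x_i=u+(i-1)/\sqrt N$, for $1\le i\le N$, with $u$ uniform on $[0,1/\sqrt N]$. For each $w$, (15) holds at all nodes with probability at least $1/2$. We can therefore fix a value of $u$ that works for a set $W$ of at least $L^N/2$ vectors $w$.

Put $t_i=t(x_i)$ and $\omega=1/(22^NL)$. For $w\in W$, (14) and (15) give

$$|\Lambda[h_w](x_i)-G_w(t_i)|\le N^2\beta+e^{4N}\beta^\gamma<\omega/4. \tag{16}$$

The last inequality holds because $\omega=e^{-O(N)}$.

If $w\ne w'$, some coefficient of $G_w-G_{w'}$ has absolute value at least $1/L$. Since $|t_i-t_j|\ge|i-j|/(2N)$, Lagrange interpolation and (4) yield

$$\frac1L\le2^{N-1}(4e)^N\max_i|G_w(t_i)-G_{w'}(t_i)|.$$

As $8e<22$, this maximum is at least $2\omega$. By (16), the vectors $(\Lambda[h_w](x_i))_{i\le N}$, for $w\in W$, lie in $[-1,N+1]^N$ and are more than $\omega$ apart in the maximum norm.

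*Step 4: counting.* It follows that distinct $w\in W$ give distinct sign vectors to the quantities

$$\Lambda[h_w](x_i)-s,\qquad 1\le i\le N,\quad s\in\omega\mathbb Z\cap[-1,N+1]. \tag{17}$$

There are at most $3N^2/\omega$ such quantities. With $A_j=e^{2a_j/\sqrt N}$ and $B_j=e^{2(a_ju+b_j)}$,

$$\tanh(a_jx_i+b_j)=\frac{B_jA_j^{i-1}-1}{B_jA_j^{i-1}+1}.$$

After clearing positive denominators, each quantity in (17) is a polynomial of degree at most $kN+1$ in the $3k+1$ variables $c_0,c_j,A_j,B_j$. These polynomials do not depend on $w$. Hence (F4) gives

$$L^N/2\le\big(Le^{4N}\big)^{3k+1}.$$

Since $N-3k-1\ge\gamma k/2$, this forces $\log L\le34N/\gamma$, contrary to the choice of $L$.

Both worst-case errors are therefore at least

$$\beta^{2+2\gamma}=\exp\big(-((1+\gamma)(3+\gamma)+o(1))\,k\log k\big).$$

As $\gamma$ was arbitrary, the theorem follows. □

The hidden layer in Theorem 1 depends on the distribution. This is necessary: polynomials of degree $k$ and networks with a fixed hidden layer cannot attain the factorial rate.

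**Proposition 2.** *There is $C=C(\rho)$ such that, for every $k\geq 1$ and every linear space $V$ of measurable functions with $\dim V\le k+1$, some distribution of $T$ on $\{\pm\rho\}$ has denoising error*

$$\inf_{h\in V}\mathbb E[(\eta(Y)-h(Y))^2]\ge C^{-k}.$$

*Proof.* Use the notation of Lemma 3 with $m=k+2$ and $\zeta=\tanh(\rho x)$. Each $\rho\psi_j$ is the conditional mean for some distribution on $\{\pm\rho\}$. Suppose that each has an approximant in $V$ with mean-square error at most $\epsilon^2$.

These $m$ approximants are linearly dependent, and the density of $Y$ is uniformly bounded below on $[-1,1]$. Hence $\|\sum_jc_j\psi_j\|_{L^2[-1,1]}\le C\epsilon$ for some coefficients with $\sum_j|c_j|=1$. Apply (5) to the polynomial $P=Q\sum_jc_j\psi_j$ on $[-\tanh\rho,\tanh\rho]$. This gives $\|P\|_1\le C^m\epsilon$, and (10) then gives $1\le C^m\epsilon$. □

## VI. The Role of the Activation Function

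For attribute inference we used softplus neurons, whereas [1] uses $\mathcal H_k$. The reason is that every residue of a function in $\mathcal H_k$ is a sum of numbers $c_j/a_j$, and so is real. The residues of $M'/M$ and $\theta'$ are real as well. Those of $\eta=\tanh\theta$ need not be.

**Theorem 3.** *In attribute inference, suppose that the meromorphic extension of $\eta$ has a pole $p$ with non-real residue. For every $A>0$, there are $c,\epsilon_0>0$ with the following property. If $0<\epsilon<\epsilon_0$ and a network (3) of any size satisfies*

$$\mathbb E[(\eta(Y)-h(Y))^2]\le\epsilon^2\quad\text{and}\quad\sum_{j\ge0}|c_j|\le\epsilon^{-A},$$

*then $\sum_j|a_j|\ge c\log(1/\epsilon)$.*

*Proof.* Constants in this proof may depend on $A$ and on the distribution. Put $s=1+\sum_j|a_j|$, $M=M_++M_-$, and

$$D(z):=\prod_j\frac{\cosh(a_jz+b_j)}{\cosh b_j},\qquad F:=(\eta-h)MD.$$

The function $F$ is entire. Both $|\cosh(az+b)|$ and $|\sinh(az+b)|$ are at most $e^{|az|}\cosh b$. Therefore

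$$|D(z)|\le e^{s|z|},\qquad |F(z)|\le2\epsilon^{-A}e^{(s+\rho)|z|},\qquad \|F\|_{L^2[-1,1]}\le\epsilon e^{Cs}.$$

Let $R=|p|+1$, take $\Gamma=\Gamma([-1,1],R)$ from (5), and put $m=\lceil\log(1/\epsilon)/(2\log\Gamma)\rceil$. Let $P$ be the sum of the first $m$ terms of the Taylor series of $F$ at $0$. Cauchy's estimates on the circle of radius $R\,\Gamma^{2A+2}$ give

$$\max_{|z|\le R}|F-P|\le\Gamma^{-(2A+2)m}\epsilon^{-A}e^{Cs}\le\epsilon e^{Cs}.$$

Applying (5) to $P$, we conclude that

$$\max_{|z|\le R}|F|\le\Gamma^m\epsilon e^{Cs}\le\sqrt\epsilon\,e^{Cs}.$$

Choose $r_0\le1/2$ so that $p$ is the only zero of $M$ in $|z-p|\le2r_0$. Since $D(0)=1$, (F3) provides a circle centered at $p$, with radius in $[r_0,2r_0]$, on which $|D|\ge e^{-Cs}$. On this circle, $|\eta-h|\le\sqrt\epsilon\,e^{Cs}$.

Integrate $\eta-h$ around the circle. Since all residues of $h$ are real,

$$0<|\mathrm{Im}\operatorname{Res}_p\eta|\le\sqrt\epsilon\,e^{Cs}.$$

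Taking logarithms completes the proof. □

Thus, with bounded slopes and polynomially bounded output weights, such attributes require $\Omega(\log(1/\epsilon))$ tanh neurons. In denoising, by contrast, (12) shows that a total slope of $O((\log\log(1/\epsilon))^2)$ suffices.

Non-real residues occur already with three points. Let $\mathbb P(T=\rho)=\mathbb P(T=-\rho)=\lambda/2$ and $\mathbb P(T=0)=1-\lambda$, and let $S=1$ exactly when $T\ne0$. Then

$$\eta(x)=1-\frac{2\kappa}{\cosh(\rho x)+\kappa},\qquad \kappa=\frac{1-\lambda}{\lambda}e^{\rho^2/2}.$$

If $\kappa=\cosh\vartheta>1$, then

$$\eta(x)=1-\coth\vartheta\,\Big[\tanh\frac{\rho x+\vartheta}2-\tanh\frac{\rho x-\vartheta}2\Big],$$

so two neurons are exact. If $0<\kappa<1$, the pole at $\mathrm i\arccos(-\kappa)/\rho$ has residue $2\mathrm i\kappa/(\rho\sqrt{1-\kappa^2})$, and Theorem 3 applies.

## VII. Conclusion

For bounded scalar inputs in Gaussian noise, the worst-case width needed to come within $\epsilon$ of the MMSE lies between $1/3-o(1)$ and $1+o(1)$ times $\log(1/\epsilon)/\log\log(1/\epsilon)$. This holds for denoising with tanh networks, and for attribute inference with softplus networks followed by a tanh output. The rate comes from matching the poles of the neurons to the zeros of a Laplace transform, and no fixed set of features attains it.

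We have not determined the leading constant, nor whether the obstruction of Section VI persists for tanh networks with unrestricted parameters. Our results concern the existence of good networks and do not address how to train them.
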